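# Estimating the Error of an Arbitrary Learning Algorithm: Tight Bounds on Average over Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The classical guarantees for estimating the generalization error of a classifier trained on the whole sample restrict the learning algorithm: it must have limited capacity, or it must be stable. We show that neither restriction is needed if accuracy is averaged over the sample sizes $M<m\le 2M$. If inputs are $D$-bit strings, the error of *every* algorithm under *every* distribution can be estimated from the training sample with average mean squared error $O(\sqrt{D/M})$, in time exponential in $D$. Given $n$ unlabeled inputs that the algorithm has not seen, an efficient estimate achieves $O(1/n+1/\sqrt M)$ on any input space.

For large $M$ and $D\ge12\log_2M$, we prove that the better of these rates is optimal up to a constant factor in the worst case over algorithms and distributions. Neither rate can be guaranteed at a prescribed sample size. We also give an estimate that, in the same averaged sense, is within $O(1/M)$ of the best of the training error, leave-one-out and the new estimate.

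## 1 Introduction and Motivation

Suppose that a learning algorithm has used all $m$ available examples to produce a hypothesis. How well can we determine the true error of that hypothesis? A holdout set does not answer this question, since it measures a hypothesis trained on fewer examples.

There are two classical answers. If the algorithm chooses from a class of VC dimension $d$, the training error is accurate to $O(\sqrt{d/m})$. If deleting an example rarely changes its predictions, the leave-one-out estimate is accurate [7]. Kearns and Ron [16] sought the weakest stability assumption under which leave-one-out obeys a *sanity-check bound*, one comparable to the worst-case bound for the training error. They treated training error minimization and error-stable Bayesian algorithms, and showed that leave-one-out can fail even at constant VC dimension. Heuristics such as C4.5 and backpropagation were left open.

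Later work has refined the stability conditions [3, 18, 19] and found hybrid estimates for certain algorithms that defeat both classical ones [10]. There are also impossibility results. Gastpar, Nachum, Shafer and Weinberger [11, 12] exhibit overparameterized and unstable algorithms whose error, at a given sample size, no method can estimate. Together these results suggest that we must either restrict the algorithm or learn the whole distribution, which for $D$-bit inputs takes about $2^D$ examples.

We show that the obstruction is confined to a small fraction of sample sizes as soon as the number of examples is much larger than $D$, and we determine its exact order. Measure an estimate by its mean squared error, averaged over $M<m\le2M$. Allow it $n\ge0$ unlabeled inputs that are hidden from the algorithm. For large $M$ and $D\ge 12\log_2 M$, the best guarantee possible for arbitrary algorithms and distributions is

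$$\Theta\left(\min\left\{\sqrt{\frac DM},\ \ \frac1{n+1}+\frac1{\sqrt M}\right\}\right).\tag{1}$$

Three consequences may be noted.

- With no extra data, it suffices to have many more examples than there are bits in *one input*. The size of the model is irrelevant. The bound covers C4.5, and backpropagation on networks of any size.
- For $n\le\sqrt M$, an unlabeled test set attains the same worst-case rate $1/n$ as a labeled one. Beyond this point, even exact knowledge of the input distribution does not improve the rate.
- With no extra data and VC dimension $d$ (at least a large constant), the optimal rate is $\Theta(\min\{1,d/M,\sqrt{D/M}\})$. Thus for $D\le M$ the training error is worst-case optimal up to $d$ of order $\sqrt{DM}$, after which capacity stops mattering.

The upper bounds have a short explanation. The current hypothesis has no test data, but hypotheses trained on earlier prefixes of the sample do. We use them to correct a surrogate for the unknown distribution, and we report the error of the current hypothesis under the surrogate. An accurate correction of a large discrepancy uses up relative entropy, and the supply is limited.

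The tools for this step are standard. The update is the exponentiated gradient rule of Kivinen and Warmuth [17]. The same potential argument underlies private multiplicative weights [13] and its use in adaptive data analysis [8], although there the analyst is denied direct access to the sample. Testing on later examples is the idea of prequential and progressive validation [5, 2]. Unlabeled data has been used to transfer validation from some classifiers to others [1, 15], and to estimate error under a calibration assumption [14]. To our knowledge, no earlier result gives vanishing estimation error for arbitrary algorithms in either setting of (1).

Most of our effort goes into the lower bounds. They require a single prior under which the error is uncertain at all sample sizes in the window. Posterior uncertainty between codewords was used by Elder [9] as an obstacle in adaptive data analysis. We spread many such uncertainties over time, and control their interaction by a convexity argument.

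Section 2 fixes notation. Section 3 defines the new estimate and proves the upper bounds. Section 4 gives a sanity-check bound for every algorithm. Section 5 proves the lower bounds, and Section 6 lists extensions and open problems.

## 2 Preliminaries

Let $P$ be any distribution on $X\times\{-1,1\}$, so labels may be noisy. Let $z_1,z_2,\ldots$ be independent examples from $P$, and let $S_m=(z_1,\ldots,z_m)$. A *learning algorithm* $A$ maps $S_m$ to a hypothesis $h_m:X\to\{-1,1\}$. It may depend on the order of the examples and may use fresh random bits on each run. It is *symmetric* if it ignores the order. All maps are assumed measurable.

For $z=\langle x,y\rangle$, let $\ell(h,z)$ be $1$ if $h(x)\ne y$ and $0$ otherwise. For a distribution $Q$, let $\epsilon_Q(h)=\mathrm E_{z\sim Q}[\ell(h,z)]$. The *true error* is $\epsilon(h)=\epsilon_P(h)$. Relative entropy, in nats, is written $\mathrm{KL}$.

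An *estimate* is a possibly randomized rule that receives $S_m$ and $h_m$ and outputs $\hat\epsilon_m\in[0,1]$. It may depend on $A$, run $A$, and evaluate hypotheses at any input, but it does not know $P$. It may also receive $n$ *unlabeled inputs*. These are drawn independently from the input distribution of $P$ and are not shown to $A$.

**DEFINITION 2.1** *The* averaged squared error *of an estimate is*

$$R_M(\hat\epsilon)=\frac1M\sum_{m=M+1}^{2M}\mathrm E\left[(\hat\epsilon_m-\epsilon(h_m))^2\right].$$

The quantity being estimated is the error of the hypothesis actually produced, and not its mean over samples or random bits. Our estimates use $M$ as a parameter. Given only $m\ge 2$, one takes $M$ to be the power of two with $M<m\le2M$.

For hypothesis classes of VC dimension $d\ge 1$, uniform convergence gives $R_M=O(d/M)$ for the training error [6]. We also need the following consequence of Hoeffding's inequality.

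**LEMMA 2.1** *Fix $k$ hypotheses, and let $\alpha$ be the largest absolute difference between the true error of one of them and its error on $B$ fresh examples. Then $\mathrm E[e^{B\alpha^2}]\le3k$.*

**PROOF:** We have $\Pr[\alpha>t]\le2ke^{-2Bt^2}$, so $\mathrm E[e^{B\alpha^2}]\le1+\int_1^\infty2ks^{-2}\,ds\le3k$. □(Lemma 2.1)

## 3 Error Estimation via a Surrogate Distribution

We treat $k$ algorithms at once, and write $H_m$ for the set of hypotheses they produce on $S_m$. The estimate starts from a distribution $\pi$ on examples, chosen in one of two ways.

- **Reference setting.** The distribution $\pi$ is fixed, and $\mathrm{KL}(P\|\pi)\le\kappa$ for a known $\kappa\ge1/2$. We put $P^*=P$.
- **Unlabeled setting.** There are $n\ge1$ unlabeled inputs, and $\pi$ picks one uniformly and gives it a uniform label. We put $\kappa=\ln2$, and let $P^*$ be the empirical distribution of these inputs together with their hidden labels.

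In both settings $\mathrm{KL}(P^*\|\pi)\le\kappa$; in the second this holds because $dP^*/d\pi\le2$. The distribution $P^*$ is used only in the analysis.

Divide the integers above $M$ into *phases* of length $B$, so that phase $t$ consists of the $m$ with $M+(t-1)B<m\le M+tB$. For a hypothesis $h$ from phase $t$, let $v_t(h)$ be its error on the $B$ examples whose indices lie in phase $t+1$. These examples are independent of $h$, and all are available by the start of phase $t+2$.

**DEFINITION 3.1** *Set $Q_1=Q_2=\pi$. For each $t$, draw $m_t$ uniformly from phase $t$, independently of everything else. Let $g_t\in H_{m_t}$ maximize $|\epsilon_{Q_t}(h)-v_t(h)|$, and put*

$$r_t=\epsilon_{Q_t}(g_t)-v_t(g_t),\qquad Q_{t+2}(dz)\ \propto\ e^{-4r_t\ell(g_t,z)}\,Q_t(dz).\tag{2}$$

*For $m$ in phase $t$ and $h\in H_m$, the* surrogate estimate *is $\hat\epsilon_m(h)=\epsilon_{Q_t}(h)$.*

This estimate uses no labeled example outside $S_m$. The next lemma says that a large discrepancy forces progress.

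**LEMMA 3.1** *For any choice of $g_t$, the update (2) satisfies*

$$\mathrm{KL}(P^*\|Q_{t+2})\le\mathrm{KL}(P^*\|Q_t)-r_t^2+4\big(\epsilon_{P^*}(g_t)-v_t(g_t)\big)^2.$$

**PROOF:** Let $\Delta=\epsilon_{P^*}(g_t)-v_t(g_t)$. The change in relative entropy is

$$4r_t\epsilon_{P^*}(g_t)+\ln\mathrm E_{Q_t}\big[e^{-4r_t\ell(g_t,z)}\big].$$

By Hoeffding's lemma, the logarithm is at most $-4r_t\epsilon_{Q_t}(g_t)+2r_t^2$. The change is therefore at most $4r_t(\Delta-r_t)+2r_t^2\le4\Delta^2-r_t^2$. □(Lemma 3.1)

**THEOREM 3.1** *Let $B=\lceil\sqrt{M\ln(2k)/\kappa}\,\rceil$. In either setting, for any $k$ algorithms and any $0<\delta<1$, with probability at least $1-\delta$,*

$$\frac1M\sum_{m=M+1}^{2M}\max_{h\in H_m}\big(\hat\epsilon_m(h)-\epsilon(h)\big)^2\le C\left(\sqrt{\frac{\kappa\ln(2k)}M}+\frac{\ln(2k)}n\right)\ln\frac2\delta .$$

*Here $C$ is an absolute constant, and the term containing $n$ is omitted in the reference setting. The same bound without the factor $\ln(2/\delta)$ holds in expectation.*

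The theorem does not say that $Q_t$ approaches $P$. It says that the algorithms seldom produce a hypothesis on which the two disagree.

**PROOF:** We may assume $1\le\sqrt{M\ln(2k)/\kappa}\le M$, since otherwise the bound exceeds $1$. Let $T=\lceil M/B\rceil$, so that $TB\le2M$. For the analysis, continue the example sequence through phase $T+1$. With maxima taken over $h\in H_{m_t}$, define

$$\alpha_t=\max|v_t(h)-\epsilon(h)|,\qquad\beta_t=\max|\epsilon_{P^*}(h)-\epsilon(h)|,\qquad Y_t=\max\big(\epsilon_{Q_t}(h)-\epsilon(h)\big)^2.$$

Sum Lemma 3.1 over the odd $t\le T$ and over the even $t\le T$. Since relative entropy is nonnegative, $\sum_tr_t^2\le2\kappa+8\sum_t(\alpha_t^2+\beta_t^2)$. The choice of $g_t$ gives $Y_t\le2r_t^2+2\alpha_t^2$. Hence

$$\sum_tY_t\le4\kappa+18\sum_t\alpha_t^2+16\sum_t\beta_t^2.\tag{3}$$

By Lemma 2.1 and convexity, $\mathrm E\exp(\frac BT\sum_t\alpha_t^2)\le3k$. Thus $\sum_t\alpha_t^2\le(T/B)\ln(9k/\delta)$ except with probability $\delta/3$. In the unlabeled setting the hypotheses are independent of $P^*$, so the same statement holds for $\beta_t$ with $n$ in place of $B$. In the reference setting $\beta_t=0$.

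It remains to pass from the sizes $m_t$ to all sizes. Condition on all examples and hypotheses, leaving only the $m_t$ random. Let $\bar Y_t$ be the average over $m$ in phase $t$ of $\max_{h\in H_m}(\hat\epsilon_m(h)-\epsilon(h))^2$. Since $Q_t$ is determined by the earlier draws, $\bar Y_t=\mathrm E[Y_t\mid m_1,\ldots,m_{t-1}]$. The inequality $e^{-y}\le1-y/2$ on $[0,1]$ then gives

$$\mathrm E\exp\Big(\tfrac12\sum_t\bar Y_t-\sum_tY_t\Big)\le1 .$$

So $\sum_t\bar Y_t\le2\sum_tY_t+2\ln(3/\delta)$ except with probability $\delta/3$.

The left side of the theorem is at most $(B/M)\sum_t\bar Y_t$. By (3), with probability at least $1-\delta$ this is at most

$$\frac BM\left(8\kappa+2\ln\frac3\delta\right)+\left(\frac{72}B+\frac{64}n\right)\ln\frac{9k}\delta .$$

Substituting for $B$ proves the first claim, and integrating the tail proves the second. □(Theorem 3.1)

### 3.1 Application to Bounded Inputs and Unlabeled Data

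**THEOREM 3.2** *Let $A$ be any learning algorithm and $P$ any distribution.*

*(a) If $X=\{0,1\}^D$, the surrogate estimate with uniform $\pi$ has $R_M=O(\sqrt{D/M})$.*

*(b) For any $X$, the surrogate estimate with $n\ge1$ unlabeled inputs has $R_M=O(1/n+1/\sqrt M)$.*

**PROOF:** Apply Theorem 3.1 with $k=1$. In (a), every $P$ satisfies $\mathrm{KL}(P\|\pi)\le(D+1)\ln2$. □(Theorem 3.2)

The estimate in (a) maintains $2^{D+1}$ weights, so its interest is information-theoretic. The estimate in (b) maintains $2n$ weights and runs $A$ only $O(\sqrt M)$ times, whereas leave-one-out runs it $m$ times.

Taking $k>1$ gives a guarantee for model selection. The hypothesis in $H_m$ with the smallest estimate has true error within $2\max_{h\in H_m}|\hat\epsilon_m(h)-\epsilon(h)|$ of the best one, although all were trained on the full sample.

### 3.2 The Number of Exceptional Sample Sizes

For a fixed tolerance $\tau$, we can bound the number of sample sizes at which the tolerance is missed. The *lazy* surrogate estimate differs from Definition 3.1 in two ways. It chooses $g_t$ to maximize the discrepancy over all hypotheses of phase $t$ with $m\le2M$. It also sets $Q_{t+2}=Q_t$ unless $|r_t|>0.9\tau$.

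**THEOREM 3.3** *Let $0<\tau,\delta<1$ and $B=\lceil50\tau^{-2}\ln(4kM/\delta)\rceil$. In the unlabeled setting assume $n\ge B$. With probability at least $1-\delta$, the lazy estimate is within $\tau$ of the true error of every $h\in H_m$, for all but*

$$4\kappa B/\tau^2=O\big(\kappa\tau^{-4}\ln(4kM/\delta)\big)$$

*of the sizes $M<m\le2M$.*

**PROOF:** By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ both $v_t(h)$ and $\epsilon_{P^*}(h)$ are within $\tau/10$ of $\epsilon(h)$ for all of the at most $kM$ hypotheses. Assume this event.

In a phase that causes no update, every estimate is within $\tau$ of the truth. By Lemma 3.1, each update lowers the relative entropy by at least $0.81\tau^2-0.16\tau^2\ge\tau^2/2$. So at most $2\kappa/\tau^2$ odd phases and at most $2\kappa/\tau^2$ even phases cause an update. □(Theorem 3.3)

For one algorithm and constant $\tau$ and $\delta$, then, $O(\log M)$ unlabeled inputs suffice at all but $O(\log M)$ of the sample sizes.

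## 4 Sanity-Check Bounds for Every Algorithm

For a simple or stable algorithm, a classical estimate may be far more accurate than the surrogate estimate. We need not know in advance which case we are in, because estimates can themselves be scored on the next example. The proof below is the standard analysis of exponential weights for squared loss [4].

**THEOREM 4.1** *Given estimates $\hat\epsilon^{(1)},\ldots,\hat\epsilon^{(N)}$, there is an estimate $\hat\epsilon^*$ such that, for every algorithm and distribution,*

$$R_M(\hat\epsilon^*)\le\min_iR_M(\hat\epsilon^{(i)})+\frac{2\ln N}M .$$

**PROOF:** Let $\ell_m=\ell(h_m,z_{m+1})$. Define $\hat\epsilon^*_m$ as the weighted average of the $\hat\epsilon_m^{(i)}$, with weights

$$\exp\Big(-\tfrac12\sum_{M<s<m}(\hat\epsilon^{(i)}_s-\ell_s)^2\Big).$$

These weights use no labeled example outside $S_m$. Let $W_m$ be their sum. The function $v\mapsto e^{-(v-\ell_m)^2/2}$ is concave on $[0,1]$, so $W_{m+1}/W_m\le e^{-(\hat\epsilon^*_m-\ell_m)^2/2}$. Also $W_{M+1}=N$, and $W_{2M+1}$ is at least any one of its terms. Hence for each $i$,

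$$\sum_m(\hat\epsilon^*_m-\ell_m)^2\le\sum_m(\hat\epsilon^{(i)}_m-\ell_m)^2+2\ln N .$$

If $z_{m+1}$ is independent of the pair $(v,h_m)$, then

$$\mathrm E(v-\ell_m)^2=\mathrm E(v-\epsilon(h_m))^2+\mathrm E\big[\epsilon(h_m)(1-\epsilon(h_m))\big].$$

Taking expectations and cancelling the common terms proves the theorem. □(Theorem 4.1)

Apply the theorem to the training error, leave-one-out and the surrogate estimate. The result obeys the sanity-check bound $R_M=O(d/M)$ for every algorithm of VC dimension $d$. It matches leave-one-out up to $O(1/M)$, and it retains the bounds of Theorem 3.2. The cost is that the three estimates must be recomputed on each prefix in the window.

## 5 Lower Bounds

This section shows three things:

- The bounds of Section 3 cannot hold at each individual sample size.
- The better of the two bounds in Theorem 3.2 is optimal up to a constant factor.
- Without unlabeled data, a bound on the VC dimension helps only to the extent that it makes the training error accurate.

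The last two points are the content of our main lower bound.

**THEOREM 5.1** *There are absolute constants $c>0$, $M_0$ and $d_0$ such that the following hold for $M\ge M_0$, $D\ge12\log_2M$ and $X=\{0,1\}^D$.*

*(a) For every $n\ge0$ there is a deterministic symmetric algorithm for which every estimate using $n$ unlabeled inputs has, under some distribution,*

$$R_M\ge c\min\left\{\sqrt{\frac DM},\ \frac1{n+1}+\frac1{\sqrt M}\right\}.$$

*A lower bound of $c/\sqrt M$ holds even if the input distribution is known to be uniform.*

*(b) For every $d\ge d_0$ there is a deterministic symmetric algorithm, with hypothesis class of VC dimension at most $d$, for which every estimate using no unlabeled inputs has, under some distribution,*

$$R_M\ge c\min\{1,\ d/M,\ \sqrt{D/M}\}.$$

Together with Theorem 3.2 and the trivial bound $R_M\le1$, part (a) proves (1). The estimate in Theorem 5.1 may be designed for the particular algorithm and may use unlimited computation.

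**DEFINITION 5.1** *An* instance *consists of a finite input space, a finite family of distributions $P_a$, a prior on $a$, and a deterministic symmetric algorithm. For a set $I$ of sample sizes, it is* $(\rho,n)$-hard on $I$ *if every estimate using $n$ unlabeled inputs has mean squared error at least $\rho$, averaged over the prior and over $m\in I$.*

The best estimate for an instance is the posterior mean. Hardness is therefore a lower bound on the expected posterior variance of the true error.

### 5.1 Shrinking the Input Space

Our instances are easiest to describe on very large input spaces. The following lemma moves them to small ones.

**LEMMA 5.1** *Suppose an instance on $X$ is $(\rho,n)$-hard on $I\subseteq\{1,\ldots,2M\}$, where $n\le M$. Suppose its input distributions have positive densities $p_a$ with respect to a distribution $\nu$, with $\mathrm E_\nu[p_a^2]\le\Gamma$. If $2^D\ge\Gamma M^6$, then some instance on $\{0,1\}^D$ is $(\rho-O(M^{-2}),n)$-hard on $I$, and its hypothesis class has no larger VC dimension. If all $p_a\equiv1$, its input distribution is uniform.*

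**PROOF:** Let $N=2^D$. Draw a table $\sigma:\{0,1\}^D\to X$ with independent entries from $\nu$, and put $W=N^{-1}\sum_ip_a(\sigma(i))$. Let $P'_a$ draw the input $i$ with probability $p_a(\sigma(i))/(NW)$, and label it as $P_a$ labels $\sigma(i)$. The new algorithm applies $\sigma$ to its sample, obtains $h$ from the old algorithm, and outputs $h\circ\sigma$. This does not increase the VC dimension.

Fix $m\in I$ and let $t=m+n\le3M$. The *real* experiment draws $a$, $\sigma$ and then $t$ inputs from $P'_a$, of which the first $m$ are labeled. The *ideal* experiment draws $a$ and $t$ distinct uniform positions. It fills these positions of the table from the input distribution of $P_a$, fills the rest from $\nu$, and assigns labels as before.

On outcomes with distinct positions, the ratio of ideal to real probability is

$$\frac{(NW)^t}{N(N-1)\cdots(N-t+1)}\ge W^t .$$

In the real experiment, $W$ has mean $1$ and variance at most $\Gamma/N$. By treating the event $W<1/2$ separately, we see that a position repeats with probability at most $4\Gamma/N+2t^2\Gamma/N$. Since $1-W^t\le t|1-W|$, the total variation distance between the experiments is at most

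$$4\Gamma/N+2t^2\Gamma/N+t\sqrt{\Gamma/N}=O(M^{-2}).$$

In the ideal experiment, the table and sample amount to data from $P_a$ together with independent noise. So any estimate, even one that reads $\sigma$, has squared error at least $\rho$ for $\epsilon_{P_a}(h)$, on average over $I$.

Finally, $\epsilon_{P'_a}(h\circ\sigma)=V/W$, where $V=N^{-1}\sum_ip_a(\sigma(i))e(\sigma(i))$ and $e(x)=\Pr_{P_a}[y\ne h(x)\mid x]$. In the ideal experiment, the sampled positions contribute at most $t\Gamma/N$ to $V$ in expectation, and the other entries are independent of $(a,h)$. Hence

$$\mathrm E|V-\epsilon_{P_a}(h)|\le t\Gamma/N+t/N+\sqrt{\Gamma/N}.$$

The same bound holds for $\mathrm E|W-1|$. Since $|V/W-V|\le|W-1|$, the old and new true errors differ by $O(M^{-2})$ in expectation.

Thus the optimal averaged squared error for the new instance has mean at least $\rho-O(M^{-2})$ over $\sigma$. Some table attains this value. □(Lemma 5.1)

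As a first use of the lemma, we show that exceptional sample sizes exist. Linear functions were used for this purpose in [11]; the lemma adds that the inputs can be short.

**THEOREM 5.2** *For every sufficiently large $m$ and $D\ge6\log_2m$, there is a deterministic symmetric algorithm on $\{0,1\}^D$ such that every estimate has $\mathrm E(\hat\epsilon_m-\epsilon(h_m))^2\ge1/40$ under some distribution with uniform inputs.*

**PROOF:** Take uniform inputs in $\{0,1\}^{m+1}$ and a uniformly random parity as the target. Let the algorithm output the first consistent parity in a fixed order. With probability at least $1/2$, the $m$ inputs are linearly independent over $\mathbb F_2$. Exactly two parities are then consistent, so the true error is equally likely to be $0$ or $1/2$. The expected posterior variance is at least $1/32$. Apply Lemma 5.1 with $M=m$, $I=\{m\}$, $n=0$ and $\Gamma=1$. □(Theorem 5.2)

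### 5.2 Hidden Attributes

The uncertainty in Theorem 5.2 disappears after a few more examples. To sustain uncertainty, we hide many weakly relevant attributes. An attribute of strength $\gamma$ remains a plausible but unconfirmed candidate for about $1/\gamma^2$ examples. We arrange for about $M\gamma^2$ attributes to pass through this stage at different times.

Let $\gamma_0\le1/10$ be a sufficiently small absolute constant and $C_0$ a sufficiently large one. Assume $0<\gamma\le\gamma_0$ and $M\gamma^2\ge C_0$, and put

$$J=\lceil M\gamma^2\rceil,\qquad L=100J,\qquad G=\lfloor e^L\rfloor .$$

An input consists of $J$ groups of $G$ attributes $x_{j,i}\in\{-1,1\}$. The parameter $a\in\{1,\ldots,G\}^J$ names one *relevant* attribute in each group. We use two families.

- **Family I.** The attributes are independent. Relevant attributes have mean $\gamma$, the others have mean $0$, and the label is always $1$.
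- **Family II.** The input is uniform, and $\mathrm E[y\mid x]=\frac12\sin(\gamma\sum_jx_{j,a_j})$. Here we also assume $J\gamma^2\le1$, so that $\cos^J\gamma\ge1/2$.

Both families have the following properties.

1. The irrelevant attributes are uniform and independent of everything else.
2. $\mathrm E[y\,x_{j,a_j}]\ge\gamma/5$. The exact values are $\gamma$ and $\frac12\sin\gamma\cos^{J-1}\gamma$.
3. If $a$ and $a'$ differ in one group, then $|dP_a/dP_{a'}-1|\le3\gamma$.

The prior is itself chosen at random. Draw the true parameter $a^*$ uniformly, and give every attribute an independent *tag* $u_{j,i}\in[0,L]$. The tag $w_j=u_{j,a^*_j}$ of a relevant attribute is uniform. Every other tag has density $e^u/(e^L-1)$. The array of tags is public, and given this array the law of $a^*$ is

$$\Pr[a^*=a\mid u]\ \propto\ \exp\Big(-\sum_ju_{j,a_j}\Big).\tag{4}$$

The purpose of this construction is that $w_1,\ldots,w_J$ are independent of $a^*$, the other tags and the sample. They act as independent uniform shifts of the posterior log-odds of the truth.

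Fix $M<m\le2M$. Given $u$ and $S_m$, let $a$ be a fresh draw from the posterior, and let $b_j$ indicate that $a_j=a^*_j$. With $u$, $S_m$ and $a^*$ held fixed, let $q_j$ be the mean of $b_j$, and let $\Sigma$ be the covariance matrix of $b$.

**LEMMA 5.2** *In either family, $\Pr[1/4\le q_j\le3/4]\ge1/(2L)$ for every $j$.*

**PROOF:** Let $\xi_i\in\{-1,1\}^m$ be the column of values of attribute $(j,i)$ in the sample, and let $\xi^*$ be the relevant column. Let $\mathcal G$ consist of the labels and of all columns and tags in the other groups. Let $f$ be the conditional density of $\xi^*$ given $\mathcal G$, with respect to the uniform distribution.

By property 1 and Bayes' rule, the posterior probability that $a_j=i$ is proportional to $e^{-u_{j,i}}f(\xi_i)$. Therefore

$$\frac{q_j}{1-q_j}=e^{\theta-w_j},\qquad\text{where}\quad\theta=\ln\frac{f(\xi^*)}Z,\quad Z=\sum_{i\ne a^*_j}e^{-u_{j,i}}f(\xi_i).$$

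The variable $w_j$ is independent of $\theta$. If $0\le\theta\le L$, then $|w_j-\theta|\le\ln3$ with probability at least $1/L$. So it suffices to prove $\Pr[0\le\theta\le L]\ge1/2$.

We first bound $\theta$ from below. An irrelevant attribute has $\mathrm E[e^{-u_{j,i}}]=L/(e^L-1)$ and $\mathrm E[f(\xi_i)]=1$. Thus $\mathrm E[Z]\le L$, and $\Pr[Z\ge10L]\le1/10$.

Let $U=\{\xi:\sum_{s\le m}y_s\xi(s)\ge m\gamma/10\}$. By Hoeffding's inequality and property 2, both the uniform measure of $U$ and the probability that $\xi^*\notin U$ are at most $e^{-m\gamma^2/200}$. Hence

$$\Pr[f(\xi^*)\le10L]\le(1+10L)\,e^{-M\gamma^2/200}\le1/10,$$

provided $C_0$ is large. It follows that $\Pr[\theta<0]\le1/5$.

We next bound $\theta$ from above. Let $i'$ be the irrelevant attribute in group $j$ with the smallest tag. This tag exceeds $L/2$ with probability at most $\exp(-(G-1)/(e^{L/2}+1))\le1/10$. The choice of $i'$ does not depend on the columns.

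Consider two fixed attributes of group $j$, and the law of their columns together with $\mathcal G$. The quantity $\mathrm E[f(\xi^*)/f(\xi_{i'})]$ is one plus the $\chi^2$ divergence between this law when the first attribute is relevant and when the second is. Revealing the entire sample and the relevant attributes of the other groups can only increase the divergence. By property 3,

$$\mathrm E[f(\xi^*)/f(\xi_{i'})]\le(1+9\gamma^2)^m\le e^{18J}.$$

So the ratio exceeds $e^{L/2}=e^{50J}$ with probability at most $1/10$. Since $\theta\le u_{j,i'}+\ln(f(\xi^*)/f(\xi_{i'}))$, we conclude that $\Pr[\theta>L]\le1/5$. □(Lemma 5.2)

The expected number of uncertain groups is thus at least a constant. In Family II, however, the groups interact through the label, and this expectation might come from rare samples on which many groups are uncertain together. The next lemma shows that such groups would have to be strongly correlated, which serves our purpose equally well. We write $\|\Sigma\|$ for the largest eigenvalue of $\Sigma$.

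**LEMMA 5.3** *In either family, $\mathrm E\|\Sigma\|\ge4\cdot10^{-4}$.*

**PROOF:** Condition on $a^*$, the sample and the irrelevant tags. The posterior probability of a vector $b\in\{0,1\}^J$ is then proportional to $c_be^{-w\cdot b}$, where the $c_b>0$ do not depend on $w$. The function

$$F(w)=\ln\sum_bc_be^{-w\cdot b}$$

is strictly convex, with gradient $-q$ and Hessian $\Sigma$.

Fix $i\ne j$ and all coordinates of $w$ other than $w_i$ and $w_j$. By strict convexity, the map $(w_i,w_j)\mapsto(q_i,q_j)$ is injective. Its image lies in the unit square, and its Jacobian determinant is $\Delta_{ij}=\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2\ge0$. Since $(w_i,w_j)$ is uniform on $[0,L]^2$, a change of variables gives

$$\mathrm E[\Delta_{ij}]\le1/L^2.\tag{5}$$

Let $\Sigma'$ be the principal submatrix on the groups with $1/4\le q_j\le3/4$, and let $s$ be its trace, with $s=0$ if there are no such groups. Each diagonal entry of $\Sigma'$ is at least $3/16$. If $s>0$, then

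$$\|\Sigma\|\ge\frac{\mathrm{tr}(\Sigma'^2)}s=s-\frac{s^2-\mathrm{tr}(\Sigma'^2)}s\ge s-\frac{16}3\sum_{i\ne j}\Delta_{ij}.$$

The resulting inequality also holds when $s=0$. By Lemma 5.2 and (5),

$$\mathrm E\|\Sigma\|\ge\frac3{16}\cdot\frac J{2L}-\frac{16}3\cdot\frac{J^2}{L^2}\ge4\cdot10^{-4}.$$

□(Lemma 5.3)

We now turn uncertainty about the parameter into uncertainty about the error of one hypothesis.

**LEMMA 5.4** *There is an absolute constant $c_1>0$ such that, with $I=\{M+1,\ldots,2M\}$:*

*(a) If $n\gamma^2\le1/5$, Family I yields an instance that is $(c_1\gamma^2,n)$-hard on $I$, with a hypothesis class of VC dimension at most $300M\gamma^2$.*

*(b) Family II yields an instance that is $(c_1\gamma^2,0)$-hard on $I$.*

**PROOF:** Given the tags, use the prior (4). Let the algorithm output the hypothesis in its class whose true error has the largest posterior variance, breaking ties in a fixed order. This algorithm is deterministic and symmetric. We show that, for each $m\in I$, the expected posterior variance is at least $c_1\gamma^2$ when the tags are random. Some fixed choice of tags then attains this bound on average over $I$.

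For (a), take the hypotheses $h(x)=x_{j,i}$. Their VC dimension is at most $\log_2(JG)\le146J\le300M\gamma^2$. The error of $x_{j,i}$ is $(1-\gamma)/2$ if $a_j=i$, and $1/2$ otherwise. Its posterior variance is therefore $\gamma^2p(1-p)/4$, where $p$ is the posterior probability that $a_j=i$.

In Family I the posterior is a product over groups, so $\Sigma$ is diagonal. The attribute chosen by the algorithm thus has $p(1-p)\ge\|\Sigma\|$.

Now reveal the unlabeled inputs one at a time. Each multiplies the posterior weights within a group by factors $1\pm\gamma$, before normalization. So $p$ is a martingale whose steps have size at most $2\gamma p(1-p)/(1-\gamma)\le3\gamma p(1-p)$. Each step lowers the expectation of $p(1-p)$ by the expected squared step, which is at most a fraction $9\gamma^2/4$ of that expectation. After $n\le1/(5\gamma^2)$ steps, at least half remains. Lemma 5.3 completes (a).

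For (b), allow all boolean hypotheses. Let $v$ be a unit eigenvector for the largest eigenvalue of $\Sigma$, and consider

$$\phi(x)=\sin\Big(\sum_j\arctan(v_j)\,x_{j,a^*_j}\Big).$$

Use the identity $2\sin\alpha\sin\beta=\cos(\alpha-\beta)-\cos(\alpha+\beta)$ and the independence of the groups. For any parameter $a$, with agreement vector $b$, this gives

$$\mathrm E_{P_a}[y\phi(x)]=\frac\lambda4\Big(\prod_j(1+t_j)-\prod_j(1-t_j)\Big),$$

where

$$t_j=b_jv_j\tan\gamma,\qquad\lambda=\cos^J\gamma\,\prod_j(1+v_j^2)^{-1/2}\in[0.3,1].$$

We have $\sum_jt_j^2\le\tan^2\gamma$ and $|\sum_jt_j|\le\sqrt J\tan\gamma\le2$. Hence, uniformly in $a$,

$$\mathrm E_{P_a}[y\phi(x)]=\frac\lambda2\sinh\big((v\cdot b)\tan\gamma\big)+O(\gamma^2).$$

The function $\sinh$ does not decrease distances, and $v\cdot b$ has posterior variance $\|\Sigma\|$. So the posterior variance of $\mathrm E_{P_a}[y\phi(x)]$ is at least $\gamma^2\|\Sigma\|/100-O(\gamma^4)$.

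This variance is a convex function of $\phi\in[-1,1]^X$, so some boolean $h$ does at least as well. Since $\epsilon_{P_a}(h)=(1-\mathrm E_{P_a}[yh(x)])/2$, the error of the algorithm's hypothesis has posterior variance at least $\gamma^2\|\Sigma\|/400-O(\gamma^4)$. The algorithm does not need to know $a^*$, which served only to bound the maximum from below. For small $\gamma_0$, Lemma 5.3 completes (b). □(Lemma 5.4)

It remains to choose $\gamma$.

**PROOF (Theorem 5.1):** We first treat part (a) for $n\le\sqrt M$, where we put $d=\infty$, together with part (b), where $n=0$. Use Family I with

$$\gamma^2=c_2\min\left\{\frac1{n+1},\ \frac dM,\ \sqrt{\frac DM}\right\}.$$

Choose the constant $c_2$ small enough that

$$\gamma\le\gamma_0,\qquad n\gamma^2\le1/5,\qquad300M\gamma^2\le d,\qquad e^{2M\gamma^4}\le2^{D/2}.$$

Then choose $M_0$ and $d_0$ large enough that $M\gamma^2\ge C_0$.

With respect to the uniform distribution, the input densities have second moment $\Gamma=(1+\gamma^2)^J\le e^{2M\gamma^4}$. Since $M^6\le2^{D/2}$, we have $\Gamma M^6\le2^D$. Lemmas 5.4(a) and 5.1 give an instance on $\{0,1\}^D$ with hardness $c_1\gamma^2-O(M^{-2})$. This is at least $c_1\gamma^2/2$ for large $M_0$, because $\gamma^2\ge1/M$. Part (b) follows. Part (a) follows in this range because $1/(n+1)+1/\sqrt M\le3/(n+1)$.

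For the remaining claims, use Family II with $\gamma^2=1/(2\sqrt M)$. For large $M$ all its conditions hold, including $J\gamma^2\le1$. Lemmas 5.4(b) and 5.1, with $\Gamma=1$, give an instance with uniform inputs and hardness $\Omega(1/\sqrt M)$. An estimate can generate uniform inputs for itself, so the bound holds for any number of unlabeled inputs. This proves (a) for $n>\sqrt M$. □(Theorem 5.1)

## 6 Extensions and Open Problems

Sections 3 and 4 apply to any loss with values in $[0,1]$; in Theorem 4.1 the common term becomes the conditional variance of the loss. For a finite label set $Y$, the unlabeled setting has $\kappa=\ln|Y|$. In the reference setting, $\pi$ can be any model of the data that is fixed in advance. The input length is then replaced by a known bound on the model's excess code length, $\mathrm{KL}(P\|\pi)$.

Three questions remain. The first is whether the rate $\sqrt{D/M}$ can be attained in polynomial time for polynomial-time algorithms, or whether there is a cryptographic obstruction. The second concerns natural algorithms. Those in Section 5 are built to have uncertain error, and particular heuristics may admit better rates than (1). The third is whether the dependence on the number of algorithms in Theorem 3.1 is optimal; our lower bounds treat only one algorithm at a time.
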